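# The Price of Decoupling Green Certificate Auctions from Economic Dispatch

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Wang and Wu decouple a green certificate auction from economic dispatch through virtual demand: the operator clears a short list of single-price certificate markets and uses the dispatch to select one outcome. We determine how far this technique extends to network constraints and random dispatch data, for independent regular types, Maskin–Riley valuations and public linear generation costs. On every DC network, a list of length one earns half of the optimal payoff. On some networks with loops, no list of subexponential length earns a larger constant fraction. For an electricity pool with random data, the tight fraction is $2/(2+e^{-\gamma})\approx0.781$, where $\gamma$ is Euler's constant. This guarantee assumes that each generator is small relative to the certificate supply and that the demand price has a nonnegative cross derivative. For radial networks with small generators, we place the fraction between $e/(e+1)\approx0.731$ and $2/(2+e^{-\gamma})$.

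**CCS CONCEPTS:** Theory of computation → Algorithmic mechanism design.

**KEYWORDS:** Green Certificate, Virtual Demand, Economic Dispatch, Lower Bounds

## 1 INTRODUCTION

A green certificate has two uses. Its holder values it privately, and it lets a generator produce more in the economic dispatch (ED). A system operator who sells certificates must weigh both uses, so the best auction depends on the grid.

Wang and Wu [1] propose *virtual demand* to separate the two problems. For each of $N$ candidate energy prices, their auction turns every bid into a demand schedule and clears the certificate market at a single price. The ED then selects one of the $N$ outcomes. Their main model is a deterministic electricity pool. For networks they fall back on a joint optimization, and they leave randomness in the market to future work.

We ask whether better virtual demands, or more candidates, could cover these two settings. They cannot, unless there are exponentially many candidates, and we quantify the loss.

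### 1.1 Related Works

Two lines of research are close to ours.

The first replaces a joint allocation by independent ones. The correlation gap [2] shows that a monotone submodular objective retains a $1-1/e$ fraction of its value, and Yan [3] and Alaei [4] use such relaxations in auction design. Closest to our pool analysis is the work of Tang, Wu and Wu [5] on online matching. They give each participant its conditional expected allocation and obtain the ratio $0.718$ for a capped sum. Our Lemma 4 is their inequality with the closed-form constant $1-e^{-\gamma}/2$, and its reduction to many rare arrivals follows their approach. These works do not bound what adaptively selected clearing prices can achieve.

The second line asks how much must be broadcast to coordinate a market. Cummings et al. [6] coordinate separable convex programs with one rounded price per coupling constraint. They also show that any constant approximation for matching needs a linear number of bits. The logarithm of our list length plays the role of their message length. In our problem a constant fraction is available from a single clearing price, and we identify the fraction beyond which linearly many bits are needed.

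Simple carbon auctions have also been studied for their welfare under strategic bidding [7] and aftermarkets [8]. We know of no earlier bound on the loss from decoupling an auction from ED.

### 1.2 Our Contributions

There are two difficulties. A lower bound must cover arbitrary schedules and a selection rule that sees all the bids. A matching auction must preserve both revenue and dispatch savings while remaining truthful under a hard supply limit.

Our results, in the model of Section 2, are as follows.

1. *General Networks*: One candidate always earns $1/2$ of the optimum. On some networks with loops, earning $1/2+\epsilon$ needs $e^{\Omega(N)}$ candidates.
2. *Random Pools*: With small generators and a nonnegative cross derivative, one candidate earns $2/(2+e^{-\gamma})-o(1)$ of the optimum. Any larger constant needs $e^{\Omega(N)}$ candidates.
3. *Radial Networks*: With small generators, one candidate earns $e/(e+1)-o(1)$. The impossibility for random pools also holds on deterministic stars.

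Our auctions are truthful in dominant strategies, while the lower bounds allow Bayesian truthfulness. The lower bounds do not concern the deterministic pool.

Section 2 formulates the problem. Section 3 treats general networks, and Section 4 treats pools and radial networks. Section 5 concludes. The lemmas are proved in the appendices.

## 2 AUCTION FORMULATION

The operator sells $Q>0$ divisible certificates to $N$ generators. Generator $i$ may produce $B_i$ without certificates and may buy at most $u_i$, its spare physical capacity. Write $|q|=\sum_iq_i$ and

$$\mathcal Q=\{q:\ 0\le q_i\le u_i,\ |q|\le Q\},\qquad \kappa=\max_iu_i/Q.$$

Generators are *small* when $\kappa\to0$.

The private types $v_i$ are independent, with distributions $F_i$ and positive continuous densities $f_i$ on $[\underline v_i,\overline v_i]$. Let $\eta_i=(1-F_i)/f_i$. A generator of type $v$ values $q$ certificates at $\Psi(q,v)=\int_0^qr(x,v)\,dx$. Throughout, we adopt four assumptions from [1], which go back to Maskin and Riley [9]. Subscripts $x$ and $v$ denote partial derivatives.

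- **A1**: $J_i(v)=v-\eta_i(v)$ is nondecreasing.
- **A2**: $r$ is positive, $C^2$, strictly decreasing in $x$ and strictly increasing in $v$.
- **A3**: $\partial_v(-xr_x/r)\le0$. Equivalently, $r_v/r$ is nondecreasing in $x$.
- **A4**: $r_{vv}\le0$.

After the auction, a scenario $\omega$ is drawn from a known finite distribution, independently of the types. It specifies the loads and the public marginal costs $\alpha_i\ge0$. The ED minimizes $\sum_i\alpha_ig_i$ subject to power balance, the DC line limits and $0\le g_i\le B_i+q_i$. Denote its value by $C_\omega(q)$. We assume feasibility at $q=0$, so that the no-auction baseline exists. The *dispatch savings*

$$S(q)=\mathbf E_\omega[C_\omega(0)-C_\omega(q)]$$

are continuous, concave and nondecreasing on $q\ge0$, with $S(0)=0$. A *pool* has one bus, and a *radial* network is a tree.

Let $p_i$ be generator $i$'s auction payment and $V_i$ its expected extra ED profit over the baseline. Its utility is $\Psi(q_i,v_i)-t_i$, where $t_i=p_i-V_i$ is the *net payment*. The operator's *payoff* is the expected auction revenue minus the expected extra ED payments. The extra ED payments equal $\sum_iV_i-S(q)$, so the payoff is $\mathbf E[\sum_it_i+S(q)]$.

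**Remark:** This is the objective that [1] states in words. It leads to their network problem (P6), with the dispatch cost entering negatively. Their Eq. (9), read literally, would cancel the dispatch from the problem.

Let OPT be the largest payoff of an auction that is Bayesian incentive compatible (BIC) and interim individually rational (IR). Define

$$I_i(q,v)=\Psi(q,v)-\eta_i(v)\Psi_v(q,v),\qquad W(q)=\mathbf E\Big[\sum_iI_i(q_i,v_i)+S(q)\Big].$$

An allocation rule is *monotone* if each $q_i$ is nondecreasing in $v_i$. An auction is *truthful* if honest bidding is a dominant strategy and gives nonnegative utility at every type profile. The following lemma is standard [9, 10].

**Lemma 1**

(a) A BIC and interim IR auction with allocation $q$ has payoff at most $W(q)$.

(b) A monotone rule $q$ is truthful under the net payments

$$t_i=\Psi(q_i(v),v_i)-\int_{\underline v_i}^{v_i}\Psi_v(q_i(z,v_{-i}),z)\,dz.\tag{1}$$

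These satisfy $t_i\ge0$ and $\mathbf E t_i=\mathbf EI_i(q_i,v_i)$, so the payoff is $W(q)$.

(c) The marginal virtual demand $m_i(x,v)=r(x,v)-\eta_i(v)r_v(x,v)$ is nondecreasing in $v$. The lexicographically largest maximizer $q^*(v)$ of $\sum_iI_i(q_i,v_i)+S(q)$ over $\mathcal Q$ is monotone.

Consequently,

$$\mathrm{OPT}=R^*+S^*,\qquad R^*=\mathbf E\sum_iI_i(q_i^*,v_i),\qquad S^*=\mathbf ES(q^*).$$

We now formalize decoupling.

**Definition 1 (Virtual-Demand Auction)** A *candidate* gives each generator a measurable schedule $d_i(v_i,\mu)\in[0,u_i]$. The schedule is continuous and nonincreasing in $\mu\ge0$ and tends to $0$ as $\mu\to\infty$. The candidate's *outcome* is $(d_i(v_i,\mu))_i$ at the least $\mu$ with $\sum_id_i(v_i,\mu)\le Q$.

A *virtual-demand auction of size $K$* is a BIC and interim IR auction that fixes $K$ candidates before the bidding and always selects one of their outcomes.

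The candidates may depend on the priors, the grid and the scenario distribution. The selection and the payments may depend on all bids and on any amount of computation.

The allocation rule of Algorithm 1 in [1] has this form with $K=N$. With capacity constraints, its schedule for the candidate energy price $\lambda$ is the length of

$$\{x\in[0,u_i]:\ m_i(x,v_i)-\alpha_i\mathbf 1\{\alpha_i<\lambda\}>\mu\}.$$

## 3 DECOUPLING ON GENERAL NETWORKS

One candidate can secure either part of the optimal payoff.

**Theorem 1** Under A1–A4, on every network and for every scenario distribution, some truthful virtual-demand auction of size one has payoff at least $\max\{R^*,S^*\}\ge\mathrm{OPT}/2$.

**Proof:** The constant allocation $\bar q=\mathbf Eq^*$ is the outcome of the schedules $\bar q_i(1-\mu)^+$. Its net payments (1) are nonnegative, and $S(\bar q)\ge S^*$ by concavity. Its payoff is therefore at least $S^*$.

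To secure $R^*$, let $d_i(v_i,\mu)$ be the length of $\{x\in[0,u_i]:m_i(x,v_i)>\mu\}$. Write $m_i=r\cdot(1-\eta_ir_v/r)$. By A2 and A3, $m_i$ is positive on an initial interval of $x$, strictly decreasing there, and nonpositive afterwards. Hence $d_i$ is continuous in $\mu\ge0$ and maximizes $I_i(q,v_i)-\mu q$ over $[0,u_i]$. The outcome exhausts $Q$ whenever $\mu>0$, so it maximizes $\sum_iI_i$ over $\mathcal Q$.

This rule is monotone. Raising $v_i$ raises $d_i$ by Lemma 1(c). If the clearing price is unchanged, $q_i$ does not fall. If the price rises, the others receive no more than before and the total is $Q$, so again $q_i$ does not fall. Since $S\ge0$, the payoff is at least $R^*$. ■

Our lower bounds use *block instances*, defined as follows.

- There are $M$ blocks of $n$ generators with $B_i=0$ and $u_i=1$. One further backup generator has $u_i=0$, so $N=nM+1$.
- The types are nonnegative and identically distributed, and their virtual value satisfies $|J|\le1$.
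- The demand price is $r(x,v)=v+\epsilon e^{-x}$ with $0<\epsilon<1$. It satisfies A2–A4 and $r_{xv}=0$.
- The savings are $S(q)=\sum_zS_0(q_z)$, where $q_z$ is the allocation of block $z$. The function $S_0$ is $2$-Lipschitz in the $\ell_1$ norm, and $S_0(0)=0$.

Here $I_i(q,v)=J(v)q+\epsilon(1-e^{-q})$. For one block, put

$$w(x,v)=\sum_{i=1}^nJ(v_i)x_i+S_0(x).$$

Call a rule *local* if each $x_i\in[0,1]$ depends only on $v_i$. The next lemma shows that clearing prices and selection add little to local rules.

**Lemma 2** Suppose that $b\ge0$ and that every local rule on a block satisfies $\mathbf Ew(x,v)\le a+b\,\mathbf E|x|$. Then every virtual-demand auction of size $K$ has payoff at most

$$aM+(b+\epsilon)Q+7n\sqrt{M\ln(2K)}.$$

**Theorem 2** For every $\epsilon>0$ there are $\zeta>0$ and a family of deterministic network instances satisfying A1–A4, with uniform types, $N\to\infty$ and $\kappa\to0$, on which every virtual-demand auction of size $K\le e^{\zeta N}$ has payoff at most $(1/2+\epsilon)\mathrm{OPT}$.

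**Proof:** It suffices to prove the ratio $1/2+O(\epsilon)$ for small $\epsilon$.

*The network.* Take $M$ triangles that share one hub, with all reactances equal. The hub has load $2M$ and a backup generator with cost $1$ and $B=2M$. Each outer bus has one generator with cost $0$ and type uniform on $[0,1]$, so $J(v)=2v-1$. Set $Q=2\epsilon^2M$.

Lines at the hub have limit $1$, which is never exceeded. The outer line of each triangle has limit $\epsilon^3/3$. It carries $(g_1-g_2)/3$, so

$$S_0(q_1,q_2)=\min\{q_1+q_2,\ 2\min(q_1,q_2)+\epsilon^3\}.$$

*The optimum.* Let $Z$ count the triangles in which both types exceed $1-\epsilon$. It is binomial with mean $Q/2$. Distribute $2\min(Z,Q/2)$ certificates among these triangles, equally within each pair. Each certificate yields virtual value at least $1-2\epsilon$ and savings $1$. Since $\mathbf E[2\min(Z,Q/2)]=Q-\mathbf E|Z-Q/2|$, we get

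$$\mathrm{OPT}\ge(2-2\epsilon)(Q-\sqrt Q).\tag{2}$$

*Local rules.* For a local rule, let $\pi_i(s)=\Pr(x_i>s)$. The integral of $2v-1$ over a subset of $[0,1]$ of measure $\pi$ is at most $\pi(1-\pi)$. Therefore

$$\mathbf E[J(v_i)x_i]\le\int_0^1(\pi_i-\pi_i^2)\,ds.$$

By independence,

$$2\,\mathbf E\min(x_1,x_2)=2\int_0^1\pi_1\pi_2\,ds\le\int_0^1(\pi_1^2+\pi_2^2)\,ds.$$

Adding these bounds gives $\mathbf Ew\le\epsilon^3+\mathbf E|x|$.

Lemma 2 now bounds the payoff by $(1+2\epsilon)Q+14\sqrt{M\ln(2K)}$. For small enough $\zeta$ and large $M$, this is at most $(1+3\epsilon)Q$. Comparing with (2) finishes the proof. ■

**Remark:** Loop flow makes the two generators of a triangle complements. The optimal auction finds pairs in which both types are high, and so collects revenue and savings from the same certificate. A local rule must give up one to obtain the other.

**Remark:** The exponential size is of the right order. There are at most $(e+e/\delta)^N$ allocations in $\mathcal Q$ whose coordinates are multiples of $\delta Q/N$. Maximizing $\sum_iI_i+S$ over them is monotone by the proof of Lemma 1(c). On a block instance this objective is $4$-Lipschitz, so rounding down loses at most $4\delta Q$.

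## 4 DECOUPLING IN POOLS AND RADIAL NETWORKS

Without loops, certificates are substitutes and decoupling loses less. For pools we use one more assumption.

- **A3′**: $r_{xv}\ge0$.

Together with A2, it implies A3 and makes $I_i$ concave in $q$. It holds for the demand price in Eq. (26) of [1] when $b_1\ge0$. Put

$$\ell=e^{-\gamma}/2=0.2807\ldots$$

**Theorem 3** Under A1–A4, for every scenario distribution, some truthful virtual-demand auction of size one has payoff at least

(a) $\dfrac{1-3\sqrt\kappa}{1+\ell}\,\mathrm{OPT}$ in a pool, provided that A3′ holds;

(b) $\dfrac{1-3\sqrt\kappa}{1+1/e}\,\mathrm{OPT}$ on a radial network.

We need two lemmas. The first turns a supply limit in expectation into a hard limit.

**Lemma 3** Suppose that $S$ is submodular. Let $x_i=x_i(v_i,\xi_i)\in[0,u_i]$ be nondecreasing in $v_i$, where the random seeds $\xi_i$ are independent of each other and of the types. If $\mathbf E|x|\le Q$, then some truthful virtual-demand auction of size one has payoff at least $(1-3\sqrt\kappa)W(x)$.

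The second bounds the waste from replacing an allocation by its conditional expectations.

**Lemma 4** Let $z_i(v)\ge0$ satisfy $\sum_iz_i(v)\le1$ for all $v$, and put $Y=\sum_i\mathbf E[z_i\mid v_i]$. Then $\mathbf E\min(1,Y)\ge(1-\ell)\,\mathbf EY$.

**Proof of Theorem 3:** We may assume $3\sqrt\kappa<1$.

*Submodularity.* On a tree, including a single bus, DC flows are determined by conservation. We can thus write the ED as a maximum-weight circulation. Add a source with an arc of capacity $B_i+q_i$ and weight $-\alpha_i$ to each generator's bus. Give each bus a return arc with capacity equal to its load and weight $\Lambda>\max_i\alpha_i$. Each line becomes two opposite arcs of weight zero, with the line limit as capacity.

An optimal circulation serves all load, since otherwise feasibility gives an augmenting path of positive weight. The optimal weight is therefore a constant minus $C_\omega(q)$. Gale and Politof [11] prove that the optimal weight is submodular in the capacities of pairwise parallel arcs, and arcs with a common tail are pairwise parallel. Hence $S$ is submodular.

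*Reduction.* We will construct a rule $x$ as in Lemma 3 with

$$\mathbf E\sum_iI_i(x_i,v_i)\ge R^*,\qquad \mathbf ES(x)\ge(1-\beta)S^*,\tag{3}$$

where $\beta=\ell$ in case (a) and $\beta=1/e$ in case (b). Let $P$ be the larger of the payoffs given by Lemma 3 and Theorem 1. Then

$$P\ge(1-3\sqrt\kappa)(\mathrm{OPT}-\beta S^*)\quad\text{and}\quad P\ge S^*.$$

Together these give $(1+\beta)P\ge(1-3\sqrt\kappa)\mathrm{OPT}$, as required.

*Case (a).* Take $x_i=\mathbf E[q_i^*\mid v_i]$. This rule is monotone and has $\mathbf E|x|\le Q$. Concavity of $I_i$ gives the first part of (3).

In a scenario with load $L$, merit-order dispatch costs

$$C_\omega(q)=\int_0^\infty\Big(L-\sum_{i:\alpha_i\le\lambda}(B_i+q_i)\Big)^+d\lambda.$$

Writing $b_\lambda=(L-\sum_{\alpha_i\le\lambda}B_i)^+$, we obtain

$$C_\omega(0)-C_\omega(q)=\int_0^\infty\min\Big\{b_\lambda,\sum_{i:\alpha_i\le\lambda}q_i\Big\}\,d\lambda.$$

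It therefore suffices to treat $f(q)=\min\{b,\sum_{i\in A}q_i\}$ with $b>0$. Set

$$z_i=\frac{q_i^*\,\mathbf 1\{i\in A\}}{\max\{b,\sum_{j\in A}q_j^*\}}.$$

Then $\sum_iz_i=f(q^*)/b\le1$ and $bz_i\le q_i^*$. By Lemma 4,

$$\mathbf Ef(x)\ge b\,\mathbf E\min(1,Y)\ge(1-\ell)\,\mathbf Ef(q^*).$$

*Case (b).* Take $x_i=q_i^*(v_i,\xi_i)$, where $\xi_i$ is a fresh copy of $v_{-i}$. The $x_i$ are independent, and $(x_i,v_i)$ has the law of $(q_i^*,v_i)$. The first part of (3) holds with equality.

The second part is the correlation gap [2], whose standard proof we include. Let $x^t$ keep each coordinate of $x$ independently with probability $t$ and set the others to zero. Put $\varphi(t)=\mathbf ES(x^t)$. Let $q$ be an independent copy of $q^*(v)$, and let $\vee$ denote the coordinatewise maximum. Monotonicity and submodularity give

$$\begin{aligned}\varphi'(t)&=\sum_i\mathbf E[S(q_i,x^t_{-i})-S(0,x^t_{-i})]\\&\ge\sum_i\mathbf E[S(x^t\vee q_ie_i)-S(x^t)]\\&\ge\mathbf E[S(x^t\vee q)-S(x^t)]\ \ge\ S^*-\varphi(t).\end{aligned}$$

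Since $\varphi(0)=0$, we get $\varphi(1)\ge(1-1/e)S^*$. ■

The constant $\ell$ comes from the *Dickman distribution*. This is the law of the sum $D$ of the points of a Poisson process with intensity $dw/w$ on $(0,1]$. It is continuous, has mean $1$, and satisfies [12]

$$\mathbf Ee^{-sD}=\exp\Big(-\int_0^1\frac{1-e^{-sw}}w\,dw\Big),\qquad\Pr(D\le s)=e^{-\gamma}s\quad(0\le s\le1).\tag{4}$$

In particular, $\mathbf E(D-1)^+=\mathbf E(1-D)^+=\ell$. We now choose a type distribution that forces this loss on all auctions of subexponential size.

**Theorem 4** For every $\epsilon>0$ there are $\zeta>0$ and a family of pools with random costs, satisfying A1–A4 and A3′, with $N\to\infty$ and $\kappa\to0$, on which every virtual-demand auction of size $K\le e^{\zeta N}$ has payoff at most

$$\Big(\frac1{1+\ell}+\epsilon\Big)\mathrm{OPT}.$$

The same holds for a family of deterministic star networks.

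**Proof:** Again it suffices to obtain an error $O(\epsilon)$. Put $c=e^{-\gamma}$.

*The dispatch.* We use a block instance with $Q=M$. The pool has load $1$, a backup generator with $B=1$, and $M$ equally likely scenarios. In scenario $z$, block $z$ has cost $0$ and every other generator has cost $M$. This gives

$$S_0(x)=\min(1,|x|).$$

The same savings arise on a star. Put load $M$ at the hub, with a backup generator of cost $1$ and $B=M$. Put each block, with cost $0$, at its own leaf behind a line of limit $1$.

*The types.* Let $n\ge2$, let $U_i$ be uniform on $[0,1]$, and set

$$v_i=v(U_i),\qquad v(U)=\frac cn\,(1+U+\dots+U^{n-1}).$$

Since $v'\ge c/n$, the type has a smooth positive density. Its virtual value is

$$J(v(U))=-\frac d{dU}\big[(1-U)v(U)\big]=cU^{n-1},$$

so A1 holds.

*The optimum.* Give one certificate to the highest type in each block. Since $\mathbf E(\max_{i\le n}U_i)^{n-1}=n/(2n-1)\ge1/2$, we have

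$$\mathrm{OPT}\ge(1+\ell)M.\tag{5}$$

*Local rules.* Within a block, let $X=\sum_{i\le n}U_i^{n-1}$ and $X'=\sum_{i<n}U_i^{n-1}$. With $k=n-1$,

$$\mathbf Ee^{-sX'}=\Big(1-\frac1k\int_0^1(1-e^{-sw})\,w^{1/k-1}dw\Big)^k\longrightarrow\mathbf Ee^{-sD}.$$

The limit law is continuous, so the distribution functions converge uniformly. By (4), we can fix $n\ge1/\epsilon$ such that

$$\big|\Pr(X<1\mid U_i)-c(1-U_i^{n-1})\big|\le\epsilon\quad\text{for all values of }U_i.\tag{6}$$

Averaging gives $\Pr(X<1)\ge c-2\epsilon$.

For any local rule $x$, we have pointwise

$$\min(1,|x|)\le\mathbf 1\{X\ge1\}+|x|\,\mathbf 1\{X<1\}.$$

Since $x_i$ depends only on $U_i$, (6) yields

$$\begin{aligned}\mathbf Ew(x,v)&\le1-c+2\epsilon+\sum_i\mathbf E\Big[x_i\big(cU_i^{n-1}+c(1-U_i^{n-1})+\epsilon\big)\Big]\\&=1-c+2\epsilon+(c+\epsilon)\,\mathbf E|x|.\end{aligned}$$

Lemma 2 bounds the payoff by $(1+4\epsilon)M+7n\sqrt{M\ln(2K)}$. For small enough $\zeta$ and large $M$, this is at most $(1+5\epsilon)M$. Comparing with (5) finishes the proof. ■

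**Remark:** In this instance, a high bid signals both more revenue and a greater chance that the block already holds enough certificates. The type distribution makes the two effects cancel. A subexponential list therefore gains almost nothing over ignoring the bids, while the joint auction gains about 28%.

## 5 CONCLUSION

Virtual demand cannot be extended without loss to networks or to random costs. With subexponentially many candidates, its best guarantee on general networks is $1/2$. In random pools with small generators and A3′, it is $2/(2+e^{-\gamma})$. One candidate attains both guarantees, the second in the limit $\kappa\to0$.

We have not determined the constant for radial networks, which lies between $e/(e+1)$ and $2/(2+e^{-\gamma})$ for small generators. We also leave open whether the pool guarantee survives large generators or the removal of A3′.

## A PROOF FOR LEMMA 1

(a) By the envelope theorem, generator $i$'s interim utility is absolutely continuous with derivative $\mathbf E[\Psi_v(q_i,v_i)\mid v_i]$. Integration by parts shows that $\mathbf Et_i$ equals $\mathbf EI_i$ minus the utility of the lowest type. That utility is nonnegative by IR.

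(b) Fix $v_{-i}$. Under (1), the utility lost by bidding $z$ instead of $v_i$ is

$$\int_z^{v_i}\big[\Psi_v(q_i(s),s)-\Psi_v(q_i(z),s)\big]\,ds.$$

This is nonnegative because $q_i$ is monotone and $\Psi_v$ is nondecreasing in quantity. The honest utility is the integral in (1), which is nonnegative. Bounding that integral using $q_i(z)\le q_i(v_i)$ gives $t_i\ge\Psi(q_i(v_i),\underline v_i)\ge0$. The lowest type has zero utility, so $\mathbf Et_i=\mathbf EI_i$.

(c) Fix $x$ and let $v'>v$. Using A4, A1 and A4 in turn,

$$\begin{aligned}\eta_i(v')r_v(x,v')-\eta_i(v)r_v(x,v)&\le(\eta_i(v')-\eta_i(v))\,r_v(x,v')\\&\le(v'-v)\,r_v(x,v')\\&\le r(x,v')-r(x,v).\end{aligned}$$

Thus $m_i$ is nondecreasing in $v$.

Now suppose that raising $v_i$ changes the selected maximizer from $q$ to $q'$ with $q_i'<q_i$. The advantage of $q$ over $q'$ is nonnegative before the change and nonpositive after it. It cannot decrease, because $m_i$ is nondecreasing in $v$. Hence both allocations are optimal at both profiles, which contradicts the fixed tie-breaking order. ■

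## B PROOF FOR LEMMA 2

Fix one candidate, with outcome $q$ and clearing price $\mu(v)$. Let $\bar\mu$ be the least price at which the *expected* total demand is at most $Q$. It exists by dominated convergence, and the expected demand equals $Q$ if $\bar\mu>0$. Put

$$x_i=d_i(v_i,\bar\mu),\qquad\Delta=|x|-\mathbf E|x|.$$

The rule $x$ is local. We claim that $\|q-x\|_1\le|\Delta|$.

- If $\mu(v)=\bar\mu$, then $q=x$.
- If $\mu(v)>\bar\mu$, then $q\le x$ and $|q|=Q$. Hence $\|q-x\|_1=|x|-Q\le\Delta$.
- If $\mu(v)<\bar\mu$, then $q\ge x$ and $\mathbf E|x|=Q$. Hence $\|q-x\|_1\le Q-|x|=-\Delta$.

Since $w$ is $3$-Lipschitz in the allocation,

$$\sum_zw(q_z,v_z)\le\max\{T_+,T_-\},\qquad T_\pm=\sum_zw(x_z,v_z)\pm3\Delta.$$

Each $T_\pm$ has mean at most $aM+bQ$. It is a sum of $M$ independent terms, each in an interval of length $9n$. Hoeffding's lemma gives

$$\mathbf Ee^{s(T_\pm-\mathbf ET_\pm)}\le e^{81n^2Ms^2/8}.$$

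The $K$ candidates give $2K$ such variables. By Jensen's inequality, for every $s>0$ their expected maximum is at most

$$aM+bQ+\frac{\ln(2K)}s+\frac{81n^2Ms}8.$$

Optimizing over $s$ bounds the last two terms by $9n\sqrt{M\ln(2K)/2}\le7n\sqrt{M\ln(2K)}$.

The terms $\epsilon(1-e^{-q_i})$ add at most $\epsilon Q$ for any feasible outcome. Lemma 1(a) completes the proof. ■

## C PROOF FOR LEMMA 3

By Lemma 1(b), each $\mathbf EI_i(x_i,v_i)$ is nonnegative. So $W(x)\ge0$, and we may assume $3\sqrt\kappa<1$.

Draw independent uniform times $\tau_i\in[0,1]$ and order the generators by increasing time. If generator $i$ has position $j$, give it the schedule

$$d_i(v_i,\mu)=x_i(v_i,\xi_i)\min\{1,(N-j+1-\mu)^+\}.$$

For fixed $(\tau,\xi)$ this is a candidate. Its outcome is the monotone rule

$$q_i=\min\Big\{x_i,\ \Big(Q-\sum_{j:\tau_j<\tau_i}x_j\Big)^+\Big\}.$$

We charge the net payments (1).

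Let $\mathcal E_i$ be the event that $\sum_{\tau_j<\tau_i}x_j\le(1-\kappa)Q$. It is independent of $(v_i,\xi_i)$. On this event, $q_i=x_i$ for every bid of $i$. Given $\tau_i=s$, the sum has independent terms, mean at most $sQ$, and variance at most $\sum_j\mathbf Ex_j^2\le\kappa Q^2$. Apply Chebyshev's inequality and integrate over $s$, with $t=1-\kappa-s$:

$$\Pr(\mathcal E_i^c)\le\kappa+\int_0^\infty\min\{1,\kappa/t^2\}\,dt\le3\sqrt\kappa.$$

*Revenue.* On $\mathcal E_i$, generator $i$ pays what it would pay under the rule $x_i$. Otherwise it pays a nonnegative amount. Therefore

$$\mathbf Et_i\ge(1-3\sqrt\kappa)\,\mathbf EI_i(x_i,v_i).$$

*Savings.* Define

$$\sigma_i=S(x_1,\dots,x_i,0,\dots,0)-S(x_1,\dots,x_{i-1},0,\dots,0)\ge0.$$

Monotonicity and submodularity give $S(q)\ge S((x_i\mathbf 1_{\mathcal E_i})_i)\ge\sum_i\sigma_i\mathbf 1_{\mathcal E_i}$.

Given $\tau$ and $x_i$, both $\sigma_i$ and $\mathbf 1_{\mathcal E_i}$ are nonincreasing functions of the independent variables $(x_j)_{j\ne i}$. Harris's inequality says that such functions are nonnegatively correlated, so

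$$\mathbf E[\sigma_i\mathbf 1_{\mathcal E_i}\mid\tau,x_i]\ge\mathbf E[\sigma_i\mid x_i]\,\Pr(\mathcal E_i\mid\tau).$$

Since $\tau$ and $x_i$ are independent, averaging and summing over $i$ gives $\mathbf ES(q)\ge(1-3\sqrt\kappa)\mathbf ES(x)$.

The claimed payoff thus holds on average over $(\tau,\xi)$, and so for some fixed $(\tau,\xi)$. ■

## D PROOF FOR LEMMA 4

Put $y_i=\mathbf E[z_i\mid v_i]$ and $\theta=\mathbf EY\in[0,1]$. We must show that $\mathbf E(Y-1)^+\le\ell\theta$.

**Step 1: Border's inequality.** Write $y_i$ in distribution as $\phi_i(T_i)$, where $T_i$ is exponential with mean $1$ and $\phi_i:[0,\infty)\to[0,1]$ is nonincreasing. Put $\psi_i(t)=\phi_i(t)e^{-t}$.

Fix numbers $\tau_i\ge0$. The types are atomless, so there is a set $A_i$ of types, of probability $1-e^{-\tau_i}$, on which $y_i$ takes its largest values. The sum $\sum_iz_i\mathbf 1\{v_i\in A_i\}$ is at most $1$ and vanishes unless some $v_i\in A_i$. Taking expectations, as in Border [13], gives

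$$\sum_i\int_0^{\tau_i}\psi_i(t)\,dt\le\min\{\theta,\ 1-e^{-\sum_i\tau_i}\}.\tag{7}$$

**Step 2: Passing to Poisson sums.** Let $\Pi_i$ be independent unit-rate Poisson processes on $[0,\infty)$, with first points $T_i$. Set $\tilde y_i=\sum_{t\in\Pi_i}\psi_i(t)$, so that $\mathbf E\tilde y_i=\mathbf Ey_i$.

For $a\ge0$, let $\tau\in[0,\infty]$ be the length of $\{\phi_i>a\}$. Then

$$\begin{aligned}\mathbf E(\tilde y_i-a)^+&\ge\mathbf E[(\tilde y_i-a)\mathbf 1\{T_i\le\tau\}]\\&\ge\int_0^\tau\psi_i(t)\,dt-a(1-e^{-\tau})=\mathbf E(y_i-a)^+.\end{aligned}$$

Thus $\tilde y_i$ dominates $y_i$ in convex order. This order is preserved by independent sums, so $\tilde Y=\sum_i\tilde y_i$ dominates $Y$.

**Step 3: The extremal intensity.** The variable $\tilde Y$ is the sum of the points of a Poisson process on $(0,1]$. Its intensity $\nu$ is the sum of the images of Lebesgue measure under the $\psi_i$. Let $\nu_\theta$ be the measure $dw/w$ on $(1-\theta,1]$, and let $D_\theta$ be the corresponding Poisson sum. Both measures have first moment $\theta$.

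For $a>0$, apply (7) with $\tau_i$ equal to the length of $\{\psi_i>a\}$. This gives

$$\int(w-a)^+d\nu\le\max_{\tau\ge0}\big[\min\{\theta,1-e^{-\tau}\}-a\tau\big]=\int(w-a)^+d\nu_\theta.$$

A smooth convex function $g$ on $[0,1]$ with $g(0)=0$ is a linear function plus a nonnegative mixture of the functions $(w-a)^+$. Hence $\int g\,d\nu\le\int g\,d\nu_\theta$.

Let $Z_s$ be the Poisson sum with intensity $(1-s)\nu+s\nu_\theta$. For smooth convex $f$ with bounded first and second derivatives,

$$\frac d{ds}\mathbf Ef(Z_s)=\int\mathbf E[f(Z_s+w)-f(Z_s)]\,d(\nu_\theta-\nu)(w)\ge0.$$

The integrals converge because the first moments are finite. Approximating $(x-1)^+$ uniformly by such functions and using Step 2, we obtain

$$\mathbf E(Y-1)^+\le H(\theta):=\mathbf E(D_\theta-1)^+.$$

**Step 4: $H(\theta)\le\ell\theta$.** Couple the $D_\theta$ by restricting one Poisson process. This shows that $H$ is $1$-Lipschitz, with $H(0)=0$. By (4), $H(1)=\ell$.

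For $\theta<1$, put $\delta=1-\theta$. Increasing $\theta$ adds points of size $\delta$ at rate $1/\delta$, so

$$H'(\theta)=\frac1\delta\,\mathbf E\big[(D_\theta+\delta-1)^+-(D_\theta-1)^+\big]=1-\frac1\delta\int_{1-\delta}^1\Pr(D_\theta\le s)\,ds.$$

The variable $D_\theta$ has mass $\delta$ at zero and no mass in $(0,\delta]$. The Mecke formula gives $\mathbf E[D_\theta f(D_\theta)]=\int_\delta^1\mathbf Ef(D_\theta+w)\,dw$. The density $p$ of $D_\theta$ therefore satisfies

$$s\,p(s)=\Pr(D_\theta\le s-\delta)\qquad(\delta<s\le1).$$

It follows that $\Pr(D_\theta\le s)=\delta\,\Gamma(s/\delta)$ on $[0,1]$, where $\Gamma$ is the continuous function with

$$\Gamma=1\text{ on }[0,1],\qquad u\,\Gamma'(u)=\Gamma(u-1)\text{ for }u>1.$$

This is a form of Buchstab's delay equation. It gives $\Gamma(u)=1+\ln u$ on $[1,2]$, and

$$H'(\theta)=1-\delta\int_{1/\delta-1}^{1/\delta}\Gamma(u)\,du.\tag{8}$$

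*Suppose $\theta\le1/2$.* Evaluating (8) gives $H'(\theta)=2\theta+\ln(1-\theta)\le\theta$. Hence

$$H(\theta)\le\theta^2/2\le\theta/4\le\ell\theta.$$

*Suppose $\theta\ge1/2$.* We claim that $\Gamma(u)\le\frac47(u+1)$ for all $u\ge1$. On $[1,2]$ this follows from

$$1+\ln u\le\tfrac47u+\ln\tfrac74\quad\text{and}\quad\ln\tfrac74<\tfrac47.$$

If the claim holds up to an integer $k\ge2$, then $\Gamma'(u)=\Gamma(u-1)/u\le\frac47$ on $[k,k+1]$, which extends it to $k+1$.

Since $\delta\le1/2$, Eq. (8) now gives

$$H'(\theta)\ge1-\tfrac47\big(1+\tfrac\delta2\big)\ge\tfrac27>\ell.$$

Integrating from $\theta$ to $1$ yields $H(\theta)\le\ell-\ell(1-\theta)=\ell\theta$. ■
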